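# Optimal Feature Importance Computations for Tree Models: Every Index, Every Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Karczmarz, Mukherjee, Sankowski and Wygocki explain a prediction of a tree with $L$ leaves and depth $D$ using $O(L)$ operations for Banzhaf values and $O(LD)$ for Shapley values. They propose this cost as a criterion for choosing a power index. We determine the true cost.

Every semivalue is a mixture of some number $r\in\{1,2,\dots,\infty\}$ of weighted Banzhaf values. Take any semivalue except leave-one-out, and any tree that tests no feature twice on a path. We prove that the number of multiplications and divisions needed for an exact explanation, in the worst case over the explained point, is
$$\Theta\Big(\sum_v \log\big(1+\min(r,h_v)\big)\Big),$$
where $v$ ranges over the inner nodes and $h_v$ is the height of $v$. The lower bound is unconditional, and the algorithm extends to arbitrary trees. It follows that:

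- finite mixtures of weighted Banzhaf values are the only semivalues computable in linear time on all trees;
- without repeated tests, Shapley values need asymptotically no more multiplications than Banzhaf values exactly when the average of $\log(1+h_v)$ is bounded;
- without repeated tests, exact Shapley values take expected linear time on a uniformly random tree shape.

We also show that the factor $D$ between the two methods is real once leaf values can change. On trees that use each feature once, Banzhaf values can be maintained with $O(\log L)$ operations per update or query. Shapley values need $\Omega(\min(D,\sqrt L))$, even after unlimited preprocessing. This is tight up to a logarithmic factor.

## 1 Introduction

A feature attribution method distributes a prediction $f(x)$ among the features $U=\{1,\dots,n\}$. The most common methods first define a set function $g$, where $g(S)$ is the prediction when only the features in $S$ are known. They then apply a power index to $g$. We use the set function of path-dependent TreeSHAP [12], which is the one studied by Karczmarz et al. [9].

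**Power indices.** For $u\in[0,1]$, the *weighted Banzhaf value* of feature $i$ is its expected marginal contribution when every other feature is dropped independently with probability $u$:
$$\beta_i(u)=\sum_{S\subseteq U\setminus\{i\}}(1-u)^{|S|}u^{n-1-|S|}\big(g(S\cup\{i\})-g(S)\big).$$
A *semivalue* is given by a probability measure $\mu$ on $[0,1]$ and assigns
$$\psi_i=\int\beta_i(u)\,d\mu(u).$$
We call $r=|\operatorname{supp}\mu|$ its *rank*. The Banzhaf value is the point mass at $1/2$ and has rank 1. The Shapley value is the uniform measure [15] and has infinite rank, as do all Beta Shapley values [10]. The point mass at $0$ is the *leave-one-out* index $g(U)-g(U\setminus\{i\})$.

**Computational complexity.** Lundberg et al. [12] compute the Shapley values of one tree in $O(LD^2+n)$ time. Karczmarz et al. [9] reduce this to $O(LD+n)$, and reach $O(L+n)$ for Banzhaf values. Later exact algorithms [20, 11, 19] are simpler or more stable, but still spend time proportional to the number of features on a path at each node. These upper bounds leave open which part of the difference comes from the algorithms and which part from the indices.

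### 1.1 Axioms, Cost, and the Choice of an Index

Semivalues are the indices that remain when efficiency is dropped and linearity, symmetry, positivity and the dummy axiom are required for every number of players [5]. Axioms therefore leave a wide choice. Karczmarz et al. argue that computation should help to make it, and on this ground they favour the Banzhaf value. Their argument raises the following question.

**Question.** *For which indices, and on which trees, is an exact explanation as cheap as a Banzhaf explanation?*

A bound in terms of $L$ and $D$ cannot answer it. We need the complexity of each index on each tree.

### 1.2 Banzhaf Values vs Other Indices

Throughout, a *multiplication* is a product of two non-constant numbers or a division by a non-constant number. Logarithms are binary.

Call an inner node a *repeat* if one of its proper ancestors tests the same feature. A tree over binary features has no repeats unless it makes redundant tests. Let $h_v=D$ if $v$ is a repeat, and let $h_v$ be the height of $v$ otherwise. Summing over the inner nodes, put
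$$W=\sum_v\log\big(1+\min(r,h_v)\big),\qquad W_2=\sum_v\log^2\big(1+\min(r,h_v)\big).$$
Both sums are at least $L-1$.

Two points are *opposite* if they choose different children at every inner node. Examples are complementary points of the hypercube, or one point below and one point above all thresholds.

**Theorem 1.** *Fix a semivalue of rank $r$ and a tree.*

*(a) For every $x$, all values $\psi_i$ can be computed with $O(W)$ multiplications and $O(W_2+n)$ operations in total.*

*(b) Suppose that the tree has no repeats and that the semivalue is not leave-one-out. Then for at least one of any two opposite points, computing the value of the root's feature alone requires $\Omega(W)$ multiplications.*

*The hidden constants are absolute.*

For binary features, the lower bound thus holds for at least half of all points $x$.

**Cheap indices.** The theorem gives a converse to the linear-time algorithm of [9].

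**Corollary 2.** *A semivalue can be computed with $O(L+n)$ operations on all trees if and only if it is a finite mixture of weighted Banzhaf values.*

**Cheap trees.** For Shapley values, the deciding quantity is the height of a typical node. It can be constant in a very deep tree.

**Corollary 3.** *On a family of trees without repeats, Shapley values can be computed with $O(L)$ multiplications if and only if $\sum_v\log(1+h_v)=O(L)$. Without repeats, they take $O(L+n)$ operations in total on weight-balanced trees, and in expectation on a uniformly random shape with $L$ leaves.*

The shapes of the two synthetic families in [9] are the two extremes. Shapley values cost $\Theta(L)$ multiplications on the dense shape and $\Theta(L\log L)$ on the sparse one.

**Changing models.** The gap becomes much larger when leaves are refitted. Consider a data structure for a fixed tree and a fixed $x$. An *update* sets one leaf value, and a *query* returns one $\psi_i$.

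**Theorem 4.** *Fix a semivalue of rank $r$. Consider trees with at most $L$ leaves and depth at most $D$, in which each feature is tested at most once.*

*(a) Updates and queries can be supported with $O(\min(r,D,\sqrt L)\log L)$ amortized operations, after polynomial preprocessing.*

*(b) Let $k=\min(r-1,\lfloor D/3\rfloor,\lfloor\sqrt L\rfloor-1)$. On some such tree, every algebraic data structure needs at least $k/4$ amortized operations, whatever its space and preprocessing time.*

**Scope.** Our results concern exact arithmetic and do not restrict approximation algorithms. Theorem 1(b) treats the numbers stored in the tree as inputs, so it does not cover work shared between many explained points. Theorem 1 is tight for multiplications. For the total number of operations, a gap between $W$ and $W_2$ remains.

## 2 Preliminaries

**Trees.** The model is a full binary tree with root $\rho$, depth $D$ and $L\ge2$ leaves. For an ensemble, the values and the upper bounds add up over the trees. An inner node $v$ compares feature $d_v$ with a threshold, and a leaf $l$ stores a number $f(l)$.

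The edge from $v$ to the child chosen by $x$ is *hot*, and the other edge is *cold*. Let $c_v\in(0,1)$ be the fraction of the training points at $v$ that follow the cold edge. These numbers are obtained from the coverages of [9] with $L-1$ divisions. The *ratio* $\theta_e$ is $c_v$ for the cold edge and $1-c_v$ for the hot edge.

**The set function.** Writing $d_e$ for the feature tested at the upper end of $e$, we have
$$g(S)=\sum_l f(l)\prod_{e\text{ above }l}\begin{cases}[e\text{ is hot}]&\text{if }d_e\in S,\\ \theta_e&\text{if }d_e\notin S.\end{cases}$$
Let $F(u_1,\dots,u_n)$ be the expectation of $g(S)$ when each feature $i$ is dropped independently with probability $u_i$. This is a multilinear polynomial of degree at most $D$, and
$$\beta_i(u)=-\frac{\partial F}{\partial u_i}(u,\dots,u).\tag{1}$$

The next lemma handles repeats by telescoping, as in [9, 20].

**Lemma 5.** *One can assign a factor to each edge $e$ so that $F=\sum_l f(l)w_l$, where $w_l$ is the product of the factors above $l$. The factor of $e$ is a quotient of two polynomials of degree at most one in $u_{d_e}$, and its denominator is positive on $[0,1]$. At a node $v$ that is not a repeat, the hot and cold factors are $1-u_{d_v}c_v$ and $u_{d_v}c_v$. All factors can be computed with $O(L)$ operations.*

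*Proof.* Let $i=d_e$, and consider the edges strictly above $e$ that have feature $i$. Let $\gamma$ be the product of their ratios. If one of them is cold, give $e$ the factor $\theta_e$. Otherwise give it the factor
$$\frac{(1-u_i)[e\text{ is hot}]+u_i\gamma\theta_e}{1-u_i+u_i\gamma}.$$
Along a path from the root, the factors of the edges with feature $i$ multiply to
$$(1-u_i)[\text{all these edges are hot}]+u_i\prod\theta_e.$$
This is their expected contribution to the product defining $g(S)$, and different features are independent. At a node that is not a repeat we have $\gamma=1$. Each $\gamma$ is obtained from an earlier one by one multiplication. ∎

**Finite support.** Suppose that $r>D$. Gauss quadrature gives a probability measure on exactly $D$ points of $[0,1]$ with the same moments as $\mu$ up to degree $2D-1$ [7]. Replacing $\mu$ by this measure changes none of $\psi_i$, $W$ and $W_2$. It also preserves the mean, so it does not produce leave-one-out. In Sections 4 and 5 we therefore assume $r\le D$.

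**Programs.** Fix the shape, the features and the hot edges. A *program* is a sequence of instructions $+,-,\times,\div$ on the inputs $c_v$ and $f(l)$, on real constants, and on earlier results. In the lower bounds, the program may depend arbitrarily on everything that was fixed. The constants of our algorithm depend only on $\mu$ and $D$.

Branching on comparisons does not help. If the running time is bounded, some branch is followed on an open set of inputs. That branch is a program computing the required polynomials identically.

A point is *regular* for a polynomial map $G:\mathbb C^N\to\mathbb C^N$ if the Jacobian of $G$ is invertible there. We use three classical facts.

**Fact A** (Baur and Strassen [3]). *If a function is computed with $N$ instructions, of which $m$ are multiplications, then its gradient can be computed with $O(N)$ instructions, of which at most $3m$ are multiplications. No new divisors are introduced.*

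**Fact B** (see [16]). *Suppose that $G$ has a regular point. Then there is an integer $\deg G$ such that every point outside a proper algebraic subset has exactly $\deg G$ preimages, all regular. No point has more than $\deg G$ regular preimages. Degrees multiply under composition.*

**Fact C** (Strassen [17]; see [4, Chapter 8]). *Computing such a map $G$ requires at least $\log\deg G$ multiplications.*

## 3 The Two Bounds: Outline

All values $\psi_i$ are partial derivatives of a single function, so by Fact A it suffices to compute that function. We do so by contracting the tree while storing polynomials in $u$ on its edges. The number of edges falls geometrically from round to round. The degree stored on an edge is governed by the longest path it has absorbed. Consequently, a node of height $h$ is charged in only $O(\log(1+\min(r,h)))$ rounds.

For the lower bound, we cut the tree into long paths. On a single path, an extremal polynomial for $\mu$ yields a regular critical point of the value, and permuting its coordinates yields many more. Different paths interact, because the weight of a leaf depends on all its ancestors. We choose rapidly decreasing leaf values to make this interaction triangular. The degrees contributed by the paths then multiply, and Fact C applies.

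## 4 The Algorithm

### 4.1 A Potential

For a polynomial $p(u)$, let
$$\Lambda(p)=\int\frac{p(u)-p(0)}{u}\,d\mu(u),$$
where the quotient is understood as a polynomial. Introduce variables $z_1,\dots,z_n$ and put
$$\Phi(z)=\Lambda\big(F(uz_1,\dots,uz_n)\big).$$
This is a form of the potential of Hart and Mas-Colell [8]. By (1),
$$\frac{\partial\Phi}{\partial z_i}(1,\dots,1)=\Lambda\big(-u\beta_i(u)\big)=-\psi_i.\tag{2}$$

Let $\pi(u)=u^2\prod_a(u-a)$, where $a$ ranges over the positive points of $\operatorname{supp}\mu$. Its degree is at most $r+2$. The number $\Lambda(p)$ is a fixed linear combination of $p(0)$, $p'(0)$ and the values $p(a)$. Hence, if $p=N/Q$ and $Q$ does not vanish at the roots of $\pi$, it is enough to know $N$ and $Q$ modulo $\pi$.

### 4.2 Contracting the Tree

We use standard tree contraction [13, 1]. Substitute $u_i=uz_i$ in the edge factors. Label each edge with a map
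$$y\mapsto (Ay+B)/Q,$$
where $A,B,Q$ are polynomials in $u$. Initially $A/Q$ is the factor of the edge and $B=0$. Add an edge above the root, labelled with the identity.

A leaf emits its value, an edge applies its map, and an inner node adds the two numbers it receives. By Lemma 5, the top edge outputs $F(uz)$.

A *shunt* removes a leaf $l$ and its parent. Let edge 1 lead from the parent to $l$, let edge 2 lead to the sibling of $l$, and let edge 3 enter the parent. These three edges are replaced by one edge with
$$A=A_3Q_1A_2,\qquad Q=Q_1Q_2Q_3,$$
$$B=A_3\big(Q_1B_2+Q_2(A_1f(l)+B_1)\big)+B_3Q_1Q_2.$$
The output of the tree does not change. We keep all polynomials reduced modulo $\pi$.

Shunts are performed in rounds $j=0,1,\dots$. If the current tree has $L'\ge2$ leaves, at least $L'/2$ nodes have a leaf child. At least $L'/4$ of these have depths of the same parity. Their triples of edges are disjoint, and we perform one shunt at each of them. Thus round $j$ starts with at most $(3/4)^jL$ leaves.

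When one leaf $l$ remains, we have $F(uz)=(Af(l)+B)/Q$, with numerator and denominator known modulo $\pi$. This gives $\Phi(z)$.

### 4.3 Running Time

Each current edge $e$ stands for a set $C_e$ of original edges, and these sets are disjoint. Let $\ell_e$ be the length of the longest downward path in $C_e$. Let $b_e$ be the number of edges of $C_e$ that leave a repeat, and put $\delta_e=\min(r,\ell_e+b_e)$.

**Lemma 6.** *A shunt that creates $e$ in round $j$ takes $O(\delta_e)$ multiplications and $O((j+1)\delta_e)$ operations.*

*Proof.* Consider the labels without reduction. By induction, $Q$ is the product of the denominators in $C_e$. Likewise, $A/Q$ and $B/Q$ are sums of terms, each a product of the factors along a downward path in $C_e$, possibly times a leaf value. So $A$, $B$ and $Q$ have degree at most $\ell_e+b_e$. The same bound holds for the three labels being combined.

With reduction, the shunt consists of $O(1)$ sums and products of polynomials of degree $O(\delta_e)$. With the FFT, each takes $O(\delta_e)$ multiplications and $O(\delta_e\log 2\delta_e)$ operations. Reduction modulo the fixed polynomial $\pi$ obeys the same bounds [4, Chapter 2]. Finally, $|C_e|\le3^{j+1}$, so $\log2\delta_e=O(j+1)$. ∎

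**Lemma 7.** *Let $t_j=(4/3)^{j/2}$, and let $N_j$ be the number of inner nodes with $\min(r,h_v)>t_j$. The edges created in round $j$ satisfy*
$$\sum_e\delta_e\le L/t_j+4N_j.$$

*Proof.* At most $L/t_j^2$ edges are created. If $r\le t_j$, then every $\delta_e\le t_j$ and we are done.

Otherwise $t_j<r\le D$. Let $n_e$ count the edges of $C_e$ that leave a node with $h_v>t_j$. Every repeat is such a node, so $b_e\le n_e$. Heights strictly decrease along a downward path, so at most $t_j$ of its edges leave nodes of height at most $t_j$. Hence $\ell_e\le t_j+n_e$, and $\delta_e\le t_j+2n_e$. The sets $C_e$ are disjoint, which gives $\sum_e n_e\le2N_j$. ∎

*Proof of Theorem 1(a).* A node $v$ is counted in $N_j$ only during the first $O(\log(1+\min(r,h_v)))$ rounds. Also $\sum_j(j+1)/t_j=O(1)$. By Lemmas 6 and 7, the contraction takes $O(W)$ multiplications and $O(W_2)$ operations.

The final step evaluates two polynomials of degree at most $r+1$ at $O(r)$ fixed points and performs $O(r)$ divisions. The evaluation is a fixed linear map. It needs no multiplications and $O(r\log^2 2r)$ operations [4, Chapter 3]. This is $O(W_2)$, because a deepest path contains nodes of all heights $1,\dots,r$.

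We now have a program for $\Phi$. Its divisors are nonzero at $z=(1,\dots,1)$ by Lemma 5. Fact A and (2) give all $\psi_i$ within a constant factor of its cost. Features that do not occur in the tree receive zero. ∎

## 5 The Lower Bound

In this section the tree has no repeats, and $\mu$ is not the point mass at $0$.

For a leaf $l$, let $\tilde w_l(u)$ be the product of the factors $1-uc_v$ and $uc_v$ on its path, omitting the edge that leaves the root. By (1) and Lemma 5, the value of the root's feature is
$$\Psi=\sum_l f(l)\Psi_l,\qquad \Psi_l=\pm c_\rho\int\tilde w_l(u)\,d\mu(u).\tag{3}$$
The sign is positive below the hot child of the root and negative below the cold child. Fix a program that computes $\Psi$ with $m$ multiplications.

### 5.1 A Linear Bound

**Lemma 8.** $L-1\le4m$.

*Proof.* Let $K_l$ be the set of non-root nodes at which the path to $l$ takes the cold edge. It is empty for exactly two leaves. A nonempty $K_l$ determines $l$: take the cold edge at its deepest node and then follow hot edges.

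Every monomial of $\Psi_l$ is divisible by $c_\rho\prod_{v\in K_l}c_v$. This monomial itself has coefficient $\pm\int u^{|K_l|}d\mu\ne0$.

Consider a nontrivial linear combination of the $L-2$ polynomials $\Psi_l$ with $K_l\neq\emptyset$. Among the leaves it uses, choose one with $|K_l|$ smallest. The monomial above cannot cancel, and it has degree at least two. So these polynomials are linearly independent modulo affine functions.

They are partial derivatives of $\Psi$, so by Fact A they can be computed with $3m$ multiplications. Every value of a program is an affine function of the inputs plus a linear combination of the results of its multiplications. Hence $3m\ge L-2$. Also $m\ge1$, since $\Psi$ is not affine. ∎

### 5.2 A Single Path

The polynomial $R$ in the next proof is the classical extremal polynomial of Gauss–Turán quadrature [7].

**Lemma 9.** *Let $\tau_1,\dots,\tau_p$ be distinct reals and let $\nu_1,\dots,\nu_p>0$. Let $1\le q<p$, and let $s\ge2$ be even. Then the gradient of*
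$$H(c_1,\dots,c_{qs})=\sum_{a=1}^p\nu_a\prod_{j=1}^{qs}(\tau_a-c_j)$$
*vanishes at $(q!)^s$ or more regular points.*

*Proof.* Write $\langle Q\rangle=\sum_a\nu_aQ(\tau_a)$. Since $q<p$, the function $\langle Q^s\rangle^{1/s}$ is a norm on real polynomials of degree at most $q$. Let $R$ minimize it among monic polynomials of degree $q$. Differentiating at the minimum gives
$$\langle R^{s-1}Q\rangle=0\qquad\text{whenever }\deg Q<q.\tag{4}$$

Let $Q$ be the monic polynomial with one simple root at each point where $R$ changes sign. Then $R^{s-1}Q\ge0$ on the real line, with strict inequality wherever $R\neq0$. Some $\tau_a$ is not a root of $R$, so (4) forces $\deg Q=q$. Thus $R$ has $q$ distinct real roots.

Split the coordinates into $s$ groups of size $q$, and fill each group with the roots of $R$ in any order. This gives $(q!)^s$ points. At each of them $\prod_j(\tau-c_j)=R^s$, so by (4),
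$$\partial_jH=-\Big\langle R^{s-1}\cdot\frac{R}{\tau-c_j}\Big\rangle=0.$$

The Hessian has zero diagonal, since $H$ is multilinear. For $j\ne k$,
$$\partial_j\partial_kH=\Big\langle\frac{R^s}{(\tau-c_j)(\tau-c_k)}\Big\rangle.$$
If $c_j\ne c_k$, this is zero by (4). If $c_j=c_k=\alpha$, it equals
$$\kappa_\alpha=\big\langle R^{s-2}(R/(\tau-\alpha))^2\big\rangle>0.$$
Grouping the coordinates by value, the Hessian is therefore block diagonal with blocks $\kappa_\alpha(J-I)$, where $J$ is the $s\times s$ all-ones matrix. The eigenvalues of $J-I$ are $s-1$ and $-1$, so the Hessian is invertible. ∎

### 5.3 Combining the Paths

Remove the root. At every remaining inner node, select the edge to a child of maximum height, breaking ties independently of $x$. The selected edges partition the remaining nodes into *long paths*. Each long path $P$ ends in a leaf, and may consist of that leaf alone. Write $\Psi_P$ and $f_P$ for the quantities in (3) belonging to this leaf.

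Let $|P|$ be the number of edges of $P$, and let $k_P$ be the number of hot edges among them. Put
$$\lambda(k)=k\log\big(1+\min(k,r)\big).$$
Call $P$ *large* if $\min(k_P,r)\ge4$.

**Lemma 10.** $\displaystyle\sum_{P\text{ large}}\lambda(k_P)\le36m$.

*Proof.* Assume that there is a large path. For each large $P$, put
$$q_P=\lfloor\min(k_P,r)/2\rfloor,\qquad s_P=2\lfloor k_P/(2q_P)\rfloor,\qquad Z_P=(q_P!)^{s_P}.$$
Then $2\le q_P\le r-2$ and $k_P/2\le q_Ps_P\le k_P$. We have $q!\ge q^{q/2}$ and $1+\min(k_P,r)\le2q_P+2\le q_P^3$. Therefore
$$\log Z_P\ge\lambda(k_P)/12.\tag{5}$$

*Active variables.* On each large $P$, choose $q_Ps_P$ nodes whose selected edge is hot. Their variables form the *block* of $P$ and are called *active*. Fix all other $c_v$, including $c_\rho$, to numbers in $(0,1)$. Choose these numbers outside a proper algebraic set, so that the program still never divides by the zero function. Write $\nabla_P$ for the gradient with respect to the block of $P$.

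*One block.* Let $E_P$ be the map on the active variables that replaces the block of $P$ by $\nabla_P\Psi_P$ and leaves the other blocks unchanged. Set all other blocks to $1/2$. As a function of the block $c_1,\dots,c_N$ of $P$,
$$\Psi_P=\pm c_\rho\int A(u)\prod_{j=1}^N(1-uc_j)\,d\mu(u),$$
where $A$ is positive on $(0,1]$.

An atom of $\mu$ at $0$ contributes a constant. There are at least $r-1>q_P$ positive atoms. At such an atom the product equals $u^N\prod_j(1/u-c_j)$. Up to a sign and an additive constant, $\Psi_P$ therefore has the form treated in Lemma 9.

The Jacobian determinant of $E_P$ is the determinant of the Hessian of $\Psi_P$ in this block. So some point has $Z_P$ regular preimages under $E_P$, and $\deg E_P\ge Z_P$ by Fact B.

*All blocks.* Let $\operatorname{top}(P)$ be the depth of the highest node of $P$. Apart from the block of $P$, the polynomial $\Psi_P$ depends only on blocks of paths with a smaller top.

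Apply the maps $E_P$ in order of decreasing top. When $E_P$ is applied, none of the variables on which $\Psi_P$ depends has been replaced yet. The composition is thus
$$G_0=(\nabla_P\Psi_P)_{P\text{ large}}.$$
By Fact B, some point $\zeta$ has at least $\prod_PZ_P$ regular preimages under $G_0$.

*The actual gradient.* For nonzero leaf values, let $G_f$ be the map whose block $P$ is
$$\frac{\nabla_P\Psi}{f_P}=\nabla_P\Psi_P+\sum_{P':\ \operatorname{top}(P')>\operatorname{top}(P)}\frac{f_{P'}}{f_P}\nabla_P\Psi_{P'}.$$
Here $P'$ ranges over all long paths. For $f_P=\varepsilon^{\operatorname{top}(P)}$, the coefficients of $G_f$ tend to those of $G_0$ as $\varepsilon\to0$.

Regular preimages persist under small perturbations, by the implicit function theorem. So for a nonempty open set of real leaf values, $\zeta$ has at least $\prod_PZ_P$ regular preimages under $G_f$. Fix leaf values in this set for which the program remains well defined.

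By Fact A, the map $G_f$ can be computed with $3m$ multiplications. Facts B and C give $3m\ge\sum_P\log Z_P$, and (5) completes the proof. ∎

*Proof of Theorem 1(b).* Suppose that $m$ multiplications suffice for each of two opposite points $x$ and $x'$.

A path that is not large has $\lambda(k_P)\le2k_P$, and $\sum_Pk_P\le L-1$. Lemmas 8 and 10 therefore give $\sum_P\lambda(k_P)\le44m$. The same bound holds for the numbers $k'_P$ defined by $x'$.

Since $k_P+k'_P=|P|$ and $\lambda(2k)\le4\lambda(k)$, we have $\lambda(|P|)\le4\lambda(k_P)+4\lambda(k'_P)$. The inner nodes of $P$ have heights $1,\dots,|P|$, so they contribute at most $\lambda(|P|)$ to $W$. The root contributes at most $L-1$. Hence
$$W\le L-1+\sum_P\lambda(|P|)\le4m+8\cdot44m.\qquad∎$$

## 6 Linear-Time Indices and Trees

*Proof of Corollary 2.* If $r$ is finite, then $W_2\le L\log^2(1+r)=O(L)$.

Let $r=\infty$. Take a tree in which every inner node has a leaf child and all $n=L-1$ features are distinct. Its heights are $1,\dots,L-1$, so $W=\log L!$. Theorem 1(b) gives the lower bound $\Omega(L\log L)$. ∎

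*Proof of Corollary 3.* The first claim is Theorem 1 with $r=\infty$. For the other claims, note that the height of a node is at most the number of inner nodes in its subtree.

A tree is weight-balanced if every child holds at least a fixed positive fraction of its parent's leaves. Each leaf then has $O(1)$ ancestors whose number of leaves lies in $[2^j,2^{j+1})$. So there are $O(L/2^j)$ such nodes, and
$$W_2=O\Big(\sum_j(j+1)^2L/2^j\Big)=O(L).$$

Now choose uniformly among the full binary trees with $N=L-1$ inner nodes. Their number is the Catalan number $C_N=\Theta(4^N(N+1)^{-3/2})$. Replacing a subtree by a marked leaf shows that the expected number of nodes whose subtree has $k$ inner nodes is
$$\frac{C_k\,(N-k+1)\,C_{N-k}}{C_N}=O\Big(\frac{N^{3/2}}{k^{3/2}(N-k+1)^{1/2}}\Big).$$
Multiply by $\log^2(1+k)$ and sum. The terms with $k\le N/2$ give $O(N)$, and the others give $O(\sqrt N\log^2 2N)$. Hence $\mathbb E[W_2]=O(L)$. ∎

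## 7 Maintaining Explanations under Updates

An *algebraic data structure* first runs a program of any length on the initial inputs. Each request then appends instructions, which may use real constants and any value supplied or computed so far. A query must be answered before the next request arrives. The structure may know in advance which leaves and features will be named, but not the new leaf values. This is the history-dependent model of Frandsen, Hansen and Miltersen [6], with that advance knowledge added.

### 7.1 Data Structures

*Proof of Theorem 4(a).* We use the best of three structures. The first two precompute the coefficient of each $f(l)$ in each $\psi_i$.

The first structure stores all $\psi_i$. An update affects only the features above the updated leaf, so it costs $O(D)$.

The second structure stores the values at the last rebuild and a list of later changes. A query scans the list. After $\lceil\sqrt L\log L\rceil$ updates, it rebuilds with $O(L\log^2L)$ operations by Theorem 1(a). The amortized cost is $O(\sqrt L\log L)$.

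The third structure applies when $r$ is finite, and treats each atom $u$ separately. For $u>0$, equation (1) and Lemma 5 give
$$\beta_{d_v}(u)=\frac{c_v}{1-uc_v}\sum_{l\text{ below the hot edge}}f(l)w_l(u)\;-\;\frac1u\sum_{l\text{ below the cold edge}}f(l)w_l(u).$$
Both sums range over intervals in the left-to-right order of the leaves. A balanced tree of partial sums supports them with $O(\log L)$ operations per request. For $u=0$, the value $\beta_{d_v}(0)$ involves at most two leaves. The total cost is $O(r\log L)$. ∎

### 7.2 A Hard Tree

Assume $k\ge1$. The tree has three parts, and all its features are distinct.

1. The *stem* is a hot path through $k$ inner nodes. They have features $1,\dots,k$ and cold ratios $c_1,\dots,c_k$. Their cold children are leaves of value zero.
2. Below the stem is any full binary tree with $k$ exits.
3. Exit $j$ starts a *branch*, which is a hot path through $k$ inner nodes with cold ratios $c_{j,1},\dots,c_{j,k}$. Their cold children are leaves of value zero. The branch ends in a leaf of value $y_j$.

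The tree has depth at most $3k\le D$ and has $k^2+2k\le L$ leaves.

Let $A_j(u)$ be the product of the factors leading to exit $j$ in the middle part. Put
$$S_i(u)=\prod_{a\ne i}(1-uc_a),\qquad B_j(u)=\prod_{a=1}^k(1-uc_{j,a}).$$
For $i\le k$ we then have
$$\psi_i=\sum_{j=1}^kM_{ij}y_j,\qquad M_{ij}=c_i\int S_iA_jB_j\,d\mu.$$
For the Banzhaf value, $M$ would have rank one. When $r>k$, its entries satisfy no relation at all.

**Lemma 11.** *The $k^2$ entries of $M$, viewed as polynomials in the ratios, are algebraically independent over $\mathbb R$.*

*Proof.* It suffices to prove independence after fixing some ratios. Fix those of the first two parts in $(0,1)$, with $c_1,\dots,c_k$ distinct. Evaluation at the points $1/c_i$ shows that $S_1,\dots,S_k$ form a basis of the polynomials of degree less than $k$.

Write $B_j=1+ub_j(u)$. Up to signs, the $k$ coefficients of $b_j$ are the elementary symmetric polynomials in $c_{j,1},\dots,c_{j,k}$. So the $k^2$ coefficients of $b_1,\dots,b_k$ are algebraically independent.

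The function $uA_j(u)$ is positive on $(0,1]$, and $\mu$ has at least $r-1\ge k$ support points there. Hence the form
$$(p,q)\mapsto\int pq\,uA_j\,d\mu$$
is positive definite on polynomials of degree less than $k$. Column $j$ of $M$ is therefore an invertible affine function of the coefficients of $b_j$. ∎

*Proof of Theorem 4(b).* We count parameters, following [6] and the older argument of Motzkin and Belaga (see [4, Chapter 5]).

A *round* gives new values to $y_1,\dots,y_k$ and then queries $\psi_1,\dots,\psi_k$. Suppose that a round executes $T$ instructions. They read at most $2T$ values that existed before the round. Let $K$ be the field generated by these values over $\mathbb R$. Its transcendence degree is at most $2T$.

The answers lie in $K(y_1,\dots,y_k)$, and so do their derivatives $M_{ij}=\partial\psi_i/\partial y_j$. Thus $M_{ij}\,q(y)=p(y)$ for some $p,q\in K[y]$ with $q\ne0$. The new values $y$ are algebraically independent over the field of all earlier inputs, which contains both $K$ and $M_{ij}$. Comparing coefficients at a monomial of $q$ shows that $M_{ij}\in K$.

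By Lemma 11, $2T\ge k^2$. So every round of $2k$ requests costs at least $k^2/2$ operations. ∎

## 8 Other Work on the Cost of Attribution

Yu et al. [20] express TreeSHAP through polynomials on paths. Li, Yu and Low [11] compute weighted Banzhaf values in $O(L)$ time and general probabilistic values in $O(LD)$ time. Their first result already gives the "if" direction of Corollary 2. Quadrature over weighted Banzhaf values is developed in [11, 19, 14], and the last two papers also use it for approximation. See [21] for other resource questions about TreeSHAP, including working memory.

Abramovich et al. [2] use reverse-mode differentiation to obtain all Banzhaf or Shapley values of a database query at once. Combining that idea with the plain bottom-up recursion on polynomials costs $O(\sum_vh_v)$ on trees without repeats. This is already linear on balanced trees, and we claim no novelty for that case of Corollary 3.

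The classical lower bounds closest to Theorem 1(b) are the $\Omega(n\log n)$ bounds for elementary symmetric polynomials [17, 3], whose method we use. Lemma 9 adapts that method to an arbitrary measure, and Lemma 10 adapts it to an arbitrary shape. Uribarri and Matakos [18] bound the number of coalition evaluations needed for exact Shapley values. Their bounds concern black-box methods and do not apply to algorithms that read the tree.

## 9 Conclusions

On trees without repeats, the number of multiplications in an exact explanation is determined, up to a constant factor, by the rank of the index and the heights of the nodes. This makes the computational argument of [9] precise. Only finite Banzhaf mixtures take linear time on every tree, and under updates Shapley values can cost a factor of almost $D$ more than Banzhaf values. For a single explanation, however, Banzhaf values save more than a constant factor of multiplications only on shapes whose average log-height grows.

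Two questions remain open. One is the cost of each individual tree when features repeat along its paths. The other is the exact order of the total number of operations, which for trees without repeats lies between $W$ and $W_2$.
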